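# How Far Can Hyperedge Weights Delay Over-Smoothing? Sharp Laws for Discounted Markov Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Simple Hypergraph Kernel Convolution (SHKC) averages a random walk over many steps, and the walk depends on hyperedge weights that the user selects. We determine how far this selection can move the depth at which the diffusion over-smooths. Suppose every weight changes by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$, and let $e^{-H}$ be the smallest stationary probability. For $\varepsilon\le1$, the largest possible ratio of depths is $\Theta(1+\varepsilon^2H)$. For each fixed $\varepsilon$, it is $(1+o(1))(e^\varepsilon-1)^2H/4$ as $H\to\infty$. The order is attained on bounded-degree hypergraphs by changing only the degree exponent of SHKC. The same order governs mixing times of arbitrary lazy reversible chains, where spectral comparison gives only $O(H)$. For discounted diffusion, we prove a comparison inequality for visiting rates that is uniform in the discount and has optimal coefficients.

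## 1 Introduction

Diffusion kernels let a vertex collect information from distant parts of a discrete structure. Li et al. [1] build SHKC on this idea. They replace a stack of layers by a discounted average of the first $t$ powers of a hypergraph transition matrix. This slows over-smoothing: without a discount, differences between the diffused, degree-corrected attributes decay like $\Lambda/t$. The constant $\Lambda$ is the depth scale beyond which the diffusion stops separating vertices.

The transition matrix contains prior hyperedge weights, edge-dependent vertex weights, and a selectable function $\rho$ of the hyperedge degree. In [1], $\rho(x)=x^\sigma$, and the effects of $\sigma$ and of $t$ are examined in separate experiments. We ask how they interact. *Can a slight change of $\sigma$, or of any other weights, substantially change the over-smoothing depth?*

Spectral theory does not settle this. A slight reweighting barely moves the spectral gap, but the gap determines $\Lambda$ only up to a logarithmic factor. Closeness of the two walks does not settle it either, because they can travel to different parts of the hypergraph. We instead bound the cost for one walk to carry the flow of the other.

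The contributions are as follows. (i) We compare the hitting times of an arbitrary set before and after reweighting (Theorem 4.1). (ii) We find the order and the exact leading constant of the largest change in $\Lambda$ (Theorem 4.3). (iii) We show that $\sigma$ alone attains this order under the assumptions of [1] (Theorem 5.1). (iv) We give an optimal comparison of discounted visiting rates, however small they are (Theorem 5.2).

## 2 Related Works

### 2.1 Diffusion Kernels and Hypergraph Convolutions

The Markov diffusion kernel [2] was turned into a graph convolution in [3]. Geometrically discounted propagation appears in [4]. SHKC combines averaging and discounting with the hypergraph walk of [5]. Over-smoothing is commonly analyzed through the spectral gap [6]. Our depth $\Lambda$ concerns the worst pair of vertices, and it coincides with Seneta's condition number of a Markov chain [12].

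### 2.2 Sensitivity of Markov Chains

Ding and Peres [7] showed that bounded reweighting can change the order of the mixing time. On bounded-degree graphs with $N$ vertices, Hermon and Peres [8, Theorem 3] obtained a factor $c_\varepsilon\log N$. They also obtained an unbounded factor with $\varepsilon$ only slightly above $(\log N)^{-1/2}$ [8, Remark 1.10]. Cayley graphs are treated in [9]. The general upper bound in these works is $O(\log N)$, and it does not improve as $\varepsilon$ decreases. Our examples for $\Lambda$ use the idea from [7, 8] of steering the walk into a slow region. The link between mixing and hitting large sets was developed in [10, 11].

For discounted diffusion, classical perturbation bounds deteriorate as the discount factor tends to one [13], or allow relative errors exponential in $\varepsilon N$ [14].

### 2.3 Entropy Methods

The scalar inequality behind Lemma 1 is the dual form of the quadratic bound on current fluctuations of Gingrich et al. [15]. Fisher information is used to compare continuous diffusions in [16]. Pairing a Green function with its logarithm appears in work on the variance of hitting times [17]. The forward and backward entropies in Lemma 2 are familiar from the Schrödinger problem [18].

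## 3 Preliminaries

**Notation.** Logarithms are natural, and $c,C$ are positive absolute constants. We write $\operatorname{osc}f=\max f-\min f$.

A *network* is a symmetric, nonnegative, irreducible matrix $\mathbf A$ on a set $\mathcal V$ of $N\ge2$ vertices. Put
$$d_x=\sum_yA_{xy},\qquad \mathbf D=\operatorname{diag}(d),\qquad \mathbf P=\mathbf D^{-1}\mathbf A,\qquad \operatorname{vol}(S)=\sum_{x\in S}d_x .$$
The stationary law is $\pi_x=d_x/\operatorname{vol}(\mathcal V)$, and $H(\mathbf A)=\log(1/\min_x\pi_x)$. We use $\langle f,g\rangle=\sum_xd_xf_xg_x$, the norm $\|f\|_1=\sum_xd_x|f_x|$, and the Dirichlet form
$$\mathcal D(f,g)=\sum_{\{x,y\}}A_{xy}\,\nabla f\,\nabla g=\langle f,(\mathbf I-\mathbf P)g\rangle,\qquad \nabla f=f_y-f_x .$$

For a nonempty set $B$, let $T_B$ be its hitting time and $U(B)=\max_x\mathbb E_xT_B$. The relaxation time $t_{\rm rel}$ is the reciprocal of the smallest positive eigenvalue of $\mathbf I-\mathbf P$. The mixing time $t_{\rm mix}$ is the first time at which the lazy chain $(\mathbf I+\mathbf P)/2$ is within $1/4$ of $\pi$ in total variation from every start.

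Two networks are *$\varepsilon$-close* if
$$e^{-\varepsilon}A_{xy}\le A'_{xy}\le e^{\varepsilon}A_{xy}\qquad\text{for all }x,y .$$
Primed quantities refer to $\mathbf A'$.

### 3.1 Diffusion on Weighted Hypergraphs

Let a connected hypergraph have hyperedge weights $w(e)$, vertex weights $Q(x,e)$, and hyperedge degrees $\delta(e)=\sum_xQ(x,e)$. Its network in [1] is
$$A_{xy}=\mathbf 1\{x=y\}+\sum_ew(e)\rho(\delta(e))Q(x,e)Q(y,e).\tag{1}$$
Disconnected hypergraphs can be treated one component at a time.

With $\tilde{\mathbf T}=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, the SHKC filter is
$$\beta\sum_{\tau=1}^t\frac{\alpha^\tau}{t}\tilde{\mathbf T}^\tau+(1-\beta)\mathbf I .$$
For $\beta=t/(t+1)$ it equals $\mathbf D^{1/2}\bar{\mathbf P}_{t,\alpha}\mathbf D^{-1/2}$, where
$$\bar{\mathbf P}_{t,\alpha}=\frac1{t+1}\sum_{\tau=0}^t\alpha^\tau\mathbf P^\tau .$$
Any other $\beta>0$ rescales this filter and adds a multiple of $\mathbf I$. Thus $\bar{\mathbf P}_{t,\alpha}$ describes all exchange of information between vertices.

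**Over-Smoothing Depth.** Define
$$\Lambda=\max\{\operatorname{osc}u:\ \operatorname{osc}((\mathbf I-\mathbf P)u)\le1\}.$$
The following standard facts explain the name.

**Proposition 3.1.** *Every network has the following properties.*

*(i) If its diagonal is positive, as in (1), then $\max_{x,y}\|\bar{\mathbf P}_{t,1}(x,\cdot)-\bar{\mathbf P}_{t,1}(y,\cdot)\|_{\rm TV}$ is at most $2\Lambda/(t+1)$ and is asymptotic to $\Lambda/t$.*

*(ii) For every nonempty set $B$ and every vertex $o$, we have $\pi(B)U(B)\le\Lambda\le U(\{o\})$.*

*(iii) We have $t_{\rm rel}\le\Lambda\le t_{\rm mix}\le C\Lambda$.*

The proof is in Appendix B.4.

## 4 Two Phases for Comparing Diffusions

### 4.1 Phase I: Hitting Times under Reweighting

The first phase bounds how much longer a reweighted walk can avoid a given set.

**Theorem 4.1.** *Let $\mathbf A,\mathbf A'$ be $\varepsilon$-close, with $H(\mathbf A)\le H$. For every nonempty $B$ and every $\gamma\in(0,1)$,*
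$$U'(B)\le K_\gamma U(B),\qquad K_\gamma=\frac{e^\varepsilon}{(1-\gamma)^2}\left[\log\frac1\gamma+\sinh^2\!\Big(\frac\varepsilon2\Big)\Big(H+\log\frac2{\gamma^2}\Big)\right].$$

The proof is in Appendix B.5. The factor $K_\gamma$ depends neither on $B$ nor on the duration of the walk.

### 4.2 Phase II: From Hitting Times to Over-Smoothing

An equivalence up to constants would lose the leading coefficient. The second phase therefore uses sets of almost full mass and keeps the relaxation time as a separate error term.

**Proposition 4.2.** *For $\eta\in(0,1)$, let $U_\eta=\max\{U(B):\pi(B)\ge1-\eta\}$. Then*
$$\sqrt\Lambda\le\sqrt{U_\eta}+\sqrt{t_{\rm rel}/(2\eta)} .$$

The proof is in Appendix B.6.

Let $\mathcal R(\varepsilon,H)$ be the supremum of $\Lambda'/\Lambda$ over all $\varepsilon$-close pairs with $H(\mathbf A)\le H$.

**Theorem 4.3 (Main Result).**

*(i) For $0<\varepsilon\le1$ and $H\ge1$,*
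$$c(1+\varepsilon^2H)\le\mathcal R(\varepsilon,H)\le C(1+\varepsilon^2H).$$
*The same bounds hold with $t_{\rm mix}$ in place of $\Lambda$.*

*(ii) For every $\varepsilon>0$,*
$$\lim_{H\to\infty}\frac{\mathcal R(\varepsilon,H)}{H}=\frac{(e^\varepsilon-1)^2}{4}.$$

*Both statements remain true when the pairs are restricted to the hypergraph form (1).*

The proof is in Appendix B.8. For example, if each weight may be halved or doubled, the worst delay is a factor $(\frac14+o(1))H$. Exchanging the two networks bounds how much reweighting can accelerate over-smoothing.

## 5 A Specific Instance: Selecting the Weights of SHKC

### 5.1 The Degree Exponent

As in [1], suppose that $w$ and $Q$ take values in $[0,1]$, each hyperedge has at most $E$ vertices, and each vertex lies in at most $D$ hyperedges. Suppose also that $\delta(e)\ge1$, which holds when $Q$ is the incidence matrix. Write $\Lambda_\sigma$ for the depth under $\rho(x)=x^\sigma$, and put $\rho_{\max}=\max\{1,E^\sigma\}$.

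**Theorem 5.1.**

*(i) If $\varepsilon=|\sigma'-\sigma|\log E\le1$, then*
$$\Lambda_{\sigma'}\le C\Big(1+\varepsilon^2\log\big(N(1+\rho_{\max}ED)\big)\Big)\Lambda_\sigma .$$

*(ii) For every $n\ge2$ there is such a hypergraph with $E=2$, $D=8$ and $\log N=\Theta(n)$ for which*
$$\Lambda_{\sigma}\ge c\,\sigma^2(\log N)\,\Lambda_{-\sigma}\qquad\text{for all }\sigma\in[n^{-1/2},1].$$

The proof is in Appendix B.7. Hold $E$, $D$ and the range of exponents bounded. Then delaying over-smoothing by a factor $k$, where $C\le k\le c\log N$, requires a change of exponent of order $\sqrt{k/\log N}$, and such a change can suffice.

### 5.2 A Comparison of Discounted Visiting Rates

For $0<\alpha<1$, the rescaled filter $(1-\alpha)(t+1)\bar{\mathbf P}_{t,\alpha}$ converges as $t\to\infty$ to
$$\mathbf R=(1-\alpha)(\mathbf I-\alpha\mathbf P)^{-1}.$$
Its rows remain distinct. The relevant question is now how much influence one region retains on another.

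For nonempty sets $S,B$, define the visiting rate and its cost by
$$p(S,B)=\frac{\langle\mathbf 1_S,\mathbf R\mathbf 1_B\rangle}{\operatorname{vol}(S)},\qquad \Delta(S,B)=\sqrt{4+\log\frac1{p(S,B)}} .$$

**Theorem 5.2.** *For all $\varepsilon$-close networks, all $\alpha\in(0,1)$, and all nonempty $S,B$,*
$$\Delta'(S,B)\le\cosh\!\Big(\frac\varepsilon2\Big)\Delta(S,B)+\sinh\!\Big(\frac\varepsilon2\Big)\Delta(B,S).$$
*For each $\varepsilon>0$, neither coefficient can be decreased. This remains so for networks of the form (1), even if the other coefficient is increased and an additive constant is allowed.*

The proof is in Appendix B.9. Two consequences hold uniformly in $\alpha$:

(i) The symmetric cost $\Delta(S,B)+\Delta(B,S)$ changes by a factor of at most $e^{\varepsilon/2}$.

(ii) Suppose that $p(\{x\},B)\ge1/2$. Reversibility gives $\Delta(B,\{x\})^2\le5+H(\mathbf A)$. For fixed $\varepsilon$ and bounded $\rho_{\max}ED$, it follows that
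$$p'(\{x\},B)\ge N^{-\sinh^2(\varepsilon/2)-o(1)} .$$
Halving or doubling weights therefore leaves a visiting rate of at least $N^{-1/8-o(1)}$.

## 6 Extremal Examples

The lower bounds come from explicit networks, which we describe here and analyze in the appendix.

**The Wall Walk.** Fix $n\ge2$, $b>1$ and $\xi\in(-1,1)$. On $\{0,\dots,n\}^2$, join $(i,j)$ to $(i+1,j\pm1)$ with weight $b^i(1\pm\xi)$ whenever both points exist. Points with $i=n$ or $j=n$ are *exits*. The remaining points with $j=0$ form the *wall*. Positive $\xi$ steers the walk away from the wall, and negative $\xi$ steers it toward the wall.

### 6.1 Attaining the Leading Constant

Take $\xi=\tanh(\varepsilon/2)$. Start from the wall walk with parameter $\xi$ for $\mathbf A$, and with parameter $-\xi$ for $\mathbf A'$. Delete the edges between exits, and merge all exits into a vertex $o$ with a loop of weight $n^3b^n$.

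In $\mathbf A$, give each wall vertex a loop of weight $n^2$ times its non-loop degree. In $\mathbf A'$, use these same loop weights multiplied by $e^\varepsilon$. The two networks are $\varepsilon$-close, since $(1+\xi)/(1-\xi)=e^\varepsilon$.

### 6.2 Bounded Degrees and a Single Exponent

The *core* consists of pairs $(a,j)$, where $a$ is a vertex of the binary tree of depth $n$ and $0\le j\le n$. For each child $a'$ of $a$, join $(a,j)$ to $(a',j+1)$ and to $(a',j-1)$ when these exist. Edges of the second kind are *special*. Wall vertices and exits are defined by taking $i$ to be the depth of $a$. Add three kinds of parts:

- At each wall vertex, root a binary tree of depth $\lceil\log_2n\rceil$, called a *trap*.
- At each exit, root a binary tree of depth $n$, called a *funnel*.
- Identify the funnel leaves with distinct vertices of a 3-regular expander $\mathcal X$. Its size is a sufficiently large constant times the number of vertices constructed so far.

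Each edge is a two-vertex hyperedge. Special edges have $Q=1$ and $w=1/4$. All others have $Q=1/2$ and $w=1$. Their off-diagonal entries in (1) are $2^\sigma/4$ and $1/4$, respectively.

### 6.3 Realization by Hypergraphs

For any network $\mathbf A$ and $L>0$, the matrix $\mathbf I+L(\mathbf A+\mathbf D)$ has the form (1). Take $\rho=1$, let $Q$ be the incidence matrix, and give weight $LA_{xy}$ to $\{x,y\}$ and weight $2LA_{xx}$ to $\{x\}$. This operation preserves $\varepsilon$-closeness.

As $L\to\infty$, the walk converges to $(\mathbf I+\mathbf P)/2$. This limit has the same $\pi$ and has depth $2\Lambda$. It also has the same $\mathbf R$ once $\alpha/(1-\alpha)$ is doubled. By continuity, the sharpness statements for networks carry over to hypergraphs with unrestricted weights.

## 7 Conclusion

Reweighting moves the over-smoothing depth by a factor of order $1+\varepsilon^2H$ in the worst case, and the leading constant is $(e^\varepsilon-1)^2/4$. Discounted visiting rates obey a comparison with two optimal coefficients. The results concern reversible walks, which include the case $\mathbf Q_1=\mathbf Q_2$ used by SHKC. Our examples for the exact constants have unbounded weight ratios. For bounded degrees we determine the order of the delay, and leave its leading constant open.

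## A Main Lemmas

The first lemma drives Phase I.

**Lemma 1.** *For $\varepsilon$-close networks and positive functions $g,\psi$,*
$$\Big\langle g,\frac{(\mathbf I-\mathbf P)\psi}{\psi}\Big\rangle\le\mathcal D'(g,\log\psi)+\sinh^2\!\Big(\frac\varepsilon2\Big)\mathcal D'(g,\log g).$$

The second controls the derivative of a discounted visiting rate.

**Lemma 2.** *Put $\theta=\alpha/(1-\alpha)$, $f=\mathbf R\mathbf 1_B$, $g=\mathbf R\mathbf 1_S$ and $m=\langle\mathbf 1_S,f\rangle=\langle g,\mathbf 1_B\rangle$. Let $a_1=1-\log p(S,B)$ and $a_2=1-\log p(B,S)$. Then*
$$\theta\sum_{\{x,y\}}A_{xy}|\nabla f||\nabla g|+\langle f,g\rangle\le m\sqrt{a_1a_2}.$$

The third analyzes the examples.

**Lemma 3.** *Let $0<\xi<1$ and $v=(b-1)/(b+1)$. Stop the wall walk at its first exit. Let $J$ count all its steps, and let $M$ count the steps taken from the wall.*

*(a) With parameter $\xi$ and any start,*
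$$\mathbb EJ\le \frac nv,\qquad \mathbb EM\le\frac{1+\xi v}{2\xi v}.$$

*(b) With parameter $-\xi$ and start $(1,0)$,*
$$\mathbb EM\ge\frac{(n-1)\xi(1-\xi v)}{1-\xi^2}.$$

## B Missing Proofs

We use Green functions in the following form. For $z\notin B$, let $d_yg_y$ be the expected number of visits to $y$ before $T_B$, starting from $z$. Then $g\ge0$, $g$ vanishes on $B$, and
$$\|g\|_1=\mathbb E_zT_B,\qquad \mathcal D(g,\phi)=\phi_z\quad\text{whenever }\phi|_B=0.\tag{2}$$
The last identity holds because reversibility gives $\mathbf D(\mathbf I-\mathbf P)g=\mathbf 1_z$ off $B$. For $z\in B$, set $g=0$.

### B.1 Lemma 1

We compare the contributions of one edge $\{x,y\}$. By homogeneity, assume $A_{xy}=1$, $g_x=e^a$ and $g_y=e^{-a}$. Put $r=A'_{xy}$ and $s=\log(\psi_y/\psi_x)$. The left side contributes
$$g_x(1-e^s)+g_y(1-e^{-s})=2\cosh a-2\cosh(a+s).$$
The right side contributes
$$-2rs\sinh a+4r\sinh^2(\varepsilon/2)\,a\sinh a .$$

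The function $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$, since its power series has nonnegative coefficients. Its tangent at $a^2$ gives
$$2\cosh a-2\cosh(a+s)+2rs\sinh a\le\frac{\sinh a}{a}\big(2(r-1)as-s^2\big)\le(r-1)^2a\sinh a,$$
where $(\sinh a)/a=1$ at $a=0$. Finally, $(r-1)^2\le4r\sinh^2(\varepsilon/2)$ for $r\in[e^{-\varepsilon},e^\varepsilon]$. ∎

### B.2 Lemma 2

We have $0<f,g\le1$ and
$$\theta(\mathbf I-\mathbf P)f=\mathbf 1_B-f,\qquad\theta(\mathbf I-\mathbf P)g=\mathbf 1_S-g.\tag{3}$$
Put $q=\langle f,g\rangle$. Summing over ordered pairs, define
$$I_f=\theta\sum_{x,y}A_{xy}\,g_x\Big(f_y\log\frac{f_y}{f_x}-f_y+f_x\Big).$$
Define $I_g$ by exchanging $f$ and $g$. By (3),
$$\begin{aligned}I_f&=\theta\langle\mathbf Pg,f\log f\rangle-\theta\langle g\log f,\mathbf Pf\rangle+\theta\langle g,(\mathbf I-\mathbf P)f\rangle\\&=-\langle\mathbf 1_S,f\log f\rangle+\langle g\mathbf 1_B,\log f\rangle+m-q .\end{aligned}$$
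Jensen's inequality bounds the first term by $-m\log p(S,B)$, and the second term is nonpositive. Hence $I_f+q\le ma_1$. By symmetry, $I_g+q\le ma_2$.

On an edge, write $f(r)=(1-r)f_x+rf_y$, and define $g(r)$ likewise. Taylor's formula for $z\log z$, applied in both orientations, gives
$$I_f=\theta\sum_{\{x,y\}}A_{xy}(\nabla f)^2\int_0^1\frac{g(r)}{f(r)}\,dr .$$
The formula for $I_g$ has $(\nabla g)^2$ and the reciprocal integrand. Two applications of Cauchy–Schwarz now give
$$\theta\sum_{\{x,y\}}A_{xy}|\nabla f||\nabla g|+q\le\sqrt{I_fI_g}+q\le\sqrt{(I_f+q)(I_g+q)}\le m\sqrt{a_1a_2}.\qquad∎$$

### B.3 Lemma 3

With parameter $\xi$, the expected increments away from the exits are as follows.

| Position | Increment of $i$ | Increment of $j$ |
|---|---|---|
| $i,j\ge1$ | $v$ | $\xi v$ |
| $i=0,\ j\ge1$ | $1$ | $\xi$ |
| $i\ge1,\ j=0$ | $(v+\xi)/(1+\xi v)$ | $1$ |
| $i=j=0$ | $1$ | $1$ |

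(a) The drift of $i$ is at least $v$, so $\mathbb EJ\le n/v$. Put $r=(1-\xi v)/(1+\xi v)$. Off the wall, $r^j$ is a supermartingale. After each step from the wall, the probability of returning to it is therefore at most $r$. Thus $\mathbb EM\le1/(1-r)$.

(b) The parity of $i+j$ is preserved, so the walk never visits $(0,0)$. Replace $\xi$ by $-\xi$ in the table. The function $j+\xi i$ then has drift zero off the wall and drift $(1-\xi^2)/(1-\xi v)$ on it. It starts at $\xi$ and ends at a value of at least $\xi n$. Optional stopping gives the claim. ∎

### B.4 Proposition 3.1

(i) The distance equals the maximum of $\operatorname{osc}(\bar{\mathbf P}_{t,1}f)$ over $f$ with $\operatorname{osc}f\le1$ and $\pi$-mean zero. Such an $f$ can be written as $(\mathbf I-\mathbf P)u$, and then
$$(t+1)\bar{\mathbf P}_{t,1}f=u-\mathbf P^{t+1}u .$$
The oscillation of $\mathbf P^{t+1}u$ is at most $\operatorname{osc}u$. By aperiodicity, it tends to zero uniformly over these $u$.

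(ii) Solve $(\mathbf I-\mathbf P)u=\pi(B)-\mathbf 1_B$. Optional stopping gives $\pi(B)\mathbb E_xT_B\le\operatorname{osc}u\le\Lambda$.

Next let $f=(\mathbf I-\mathbf P)u$ have oscillation at most one. Its mean is zero, so its values lie in $[-a,1-a]$ for some $a\in[0,1]$. The difference $u_x-u_o$ is the expected sum of $f$ along the walk before it hits $o$. It therefore lies in $[-aU(\{o\}),(1-a)U(\{o\})]$, and $\operatorname{osc}u\le U(\{o\})$.

(iii) Taking $u$ to be an eigenfunction gives $t_{\rm rel}\le\Lambda$. If $f=(\mathbf I-\mathbf P)u$, then up to a constant,
$$u=\frac12\sum_{\tau\ge0}\Big(\frac{\mathbf I+\mathbf P}2\Big)^\tau f .$$
The summand has oscillation at most $2^{-\lfloor\tau/t_{\rm mix}\rfloor}\operatorname{osc}f$, so $\Lambda\le t_{\rm mix}$. The last inequality follows from (ii) and Theorem C.1. ∎

### B.5 Theorem 4.1

Assume $B\ne\mathcal V$, and put $\lambda=(1-\gamma)/U(B)$. Let $\mathbf G$ be the inverse of $\mathbf I-\mathbf P$ restricted to $B^c$. It is nonnegative, with row sums at most $U(B)$. Define $\psi=\sum_{k\ge0}(\lambda\mathbf G)^k\mathbf 1$ on $B^c$, and $\psi=1$ on $B$. Then
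$$1\le\psi\le1/\gamma,\qquad(\mathbf I-\mathbf P)\psi=\lambda\psi\quad\text{on }B^c .$$

Fix $z\notin B$, and let $g$ be the Green function (2) of the *primed* network. Put $m=\sum_xd_xg_x$, so that $\mathbb E'_zT_B\le e^\varepsilon m$. We apply Lemma 1 to $g+\nu$ and $\psi$, where $\nu=\gamma^2m/\operatorname{vol}(\mathcal V)$.

Since $\langle\mathbf 1,(\mathbf I-\mathbf P)\psi\rangle=0$ and $\psi=1$ on $B$,
$$\Big\langle\mathbf 1,\frac{(\mathbf I-\mathbf P)\psi}\psi\Big\rangle=\Big\langle\frac1\psi-1,(\mathbf I-\mathbf P)\psi\Big\rangle=\lambda\langle\mathbf 1,1-\psi\rangle\ge-\frac{\lambda\operatorname{vol}(\mathcal V)}\gamma .$$
The left side of Lemma 1 is therefore at least $(1-\gamma)\lambda m$.

Adding constants does not affect $\mathcal D'$. By (2), the right side equals
$$\log\psi_z+\sinh^2(\varepsilon/2)\log(1+g_z/\nu).$$
Here $\psi_z\le1/\gamma$. Also $g_z\le m/d_z$, so $1+g_z/\nu\le2e^H/\gamma^2$. Hence
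$$\frac{(1-\gamma)^2m}{U(B)}\le\log\frac1\gamma+\sinh^2\!\Big(\frac\varepsilon2\Big)\Big(H+\log\frac2{\gamma^2}\Big).$$
Thus $\mathbb E'_zT_B\le K_\gamma U(B)$ for every $z$. ∎

### B.6 Proposition 4.2

For vertices $x,y$, let $g$ be the mean-zero solution of $\mathbf D(\mathbf I-\mathbf P)g=\mathbf 1_x-\mathbf 1_y$. Then $u_x-u_y=\langle g,(\mathbf I-\mathbf P)u\rangle$. Since $(\mathbf I-\mathbf P)u$ ranges over all mean-zero functions, $\Lambda$ is the maximum of $\|g\|_1/2$ over pairs. Fix a maximizing pair, and put
$$\ell=\frac{\Lambda}{\eta\operatorname{vol}(\mathcal V)},\qquad g_1=(g-\ell)_+,\qquad g_2=(-g-\ell)_+,\qquad \bar g=g-g_1+g_2 .$$

Since $\|g_+\|_1=\Lambda$, the set $B=\{g\le\ell\}$ has mass at least $1-\eta$. Let $g_B$ be the Green function from $x$ killed on $B$. The function $g-\ell-g_B$ is nonpositive on $B$ and subharmonic off $B$. The maximum principle gives $g_1\le g_B$, so $\|g_1\|_1\le U_\eta$. Symmetrically, $\|g_2\|_1\le U_\eta$.

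The function $\bar g$ is the truncation of $g$ to $[-\ell,\ell]$. Therefore
$$\mathcal D(\bar g,\bar g)\le\mathcal D(g,\bar g)=\bar g_x-\bar g_y\le2\ell .$$
Let $\mu$ be the $\pi$-mean of $\bar g$. The Cauchy–Schwarz and Poincaré inequalities give $\|\bar g-\mu\|_1\le\sqrt{2t_{\rm rel}\Lambda/\eta}$. Since $g$ has mean zero, $|\mu|\operatorname{vol}(\mathcal V)=\big|\|g_1\|_1-\|g_2\|_1\big|$. By the triangle inequality,
$$2\Lambda\le\sqrt{2t_{\rm rel}\Lambda/\eta}+2\max\{\|g_1\|_1,\|g_2\|_1\}\le\sqrt{2t_{\rm rel}\Lambda/\eta}+2U_\eta .$$
Solving this quadratic inequality in $\sqrt\Lambda$ proves the claim. ∎

**Combining the Two Phases.** Apply Proposition 4.2 to $\mathbf A'$ with $\eta=\gamma e^{-2\varepsilon}$. If $\pi'(B)\ge1-\eta$, then $\pi(B)\ge1-\gamma$. Theorem 4.1 and Proposition 3.1(ii) give $U'_\eta\le K_\gamma\Lambda/(1-\gamma)$. The formula
$$t_{\rm rel}=\max_{f\text{ nonconstant}}\ \min_{a\in\mathbb R}\frac{\langle f-a,f-a\rangle}{\mathcal D(f,f)}$$
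gives $t'_{\rm rel}\le e^{2\varepsilon}t_{\rm rel}\le e^{2\varepsilon}\Lambda$. Consequently, for every $\gamma\in(0,1)$,
$$\sqrt{\frac{\Lambda'}{\Lambda}}\le\sqrt{\frac{K_\gamma}{1-\gamma}}+\frac{e^{2\varepsilon}}{\sqrt{2\gamma}} .\tag{4}$$

### B.7 Theorem 5.1

(i) Since $1\le\delta(e)\le E$, the two networks are $\varepsilon$-close. Also $1\le d_x\le1+\rho_{\max}ED$, which bounds $H(\mathbf A)$. Apply (4) with $\gamma=1/2$.

(ii) Use the hypergraph of Section 6.2, which has $\log N=\Theta(n)$. For exponents in $[-1,1]$, all degrees and all nonzero transition probabilities lie between positive absolute constants. We may therefore arrange $\pi(\mathcal X)\ge7/8$. We may also count only steps that change the vertex, which affects expected times by a bounded factor.

Erase the excursions into traps and record the depth and the second coordinate. Until the first exit, this gives the wall walk with $b=2$. Its parameter is $\xi=\tanh(\frac\sigma2\log2)=\Theta(\sigma)$ for exponent $-\sigma$, and $-\xi$ for exponent $\sigma$.

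A trap has $\Theta(n)$ edges. By the mean return time formula, each core step from the wall is preceded by $\Theta(n)$ trap steps in expectation. From inside a trap, the root is reached in expected time $O(n)$, as one sees by summing the subtree sizes along the path to the root.

*Exponent $\sigma$.* The walk must pass an exit before reaching $\mathcal X$. Lemma 3(b) gives $U(\mathcal X)\ge c\sigma n^2$. By Proposition 3.1(ii), $\Lambda_\sigma\ge c\sigma n^2$.

*Exponent $-\sigma$.* We bound the hitting times of large sets in three steps.

1. By Lemma 3(a), an exit is reached from any core or trap vertex in expected time $O(n/\sigma)$. Inside a funnel, the depth increases with probability $2/3$, so a leaf or the root is reached in expected time $O(n)$. From each exit, with probability at least $c$, the walk enters the funnel and reaches a leaf before returning. Hence $U(\mathcal X)\le Cn/\sigma$.

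2. An excursion from a leaf into its funnel reaches a leaf or the root in expected time $O(1)$. It reaches the root first with probability $O(2^{-n})$. The expected return time to $\mathcal X$ from any of its vertices is thus $O(1+2^{-n}n/\sigma)=O(1)$.

3. The chain watched only on $\mathcal X$ is reversible, with stationary law comparable to uniform. It crosses each expander edge with probability at least $c$. Its spectral gap is therefore at least $c$, and its lazy mixing time is $O(\log N)$. By Theorem C.1, it hits any set containing a fixed positive fraction of $\mathcal X$ in $O(n)$ expected steps.

Every $B$ with $\pi(B)\ge1/4$ has $\pi(B\cap\mathcal X)\ge1/8$. The three steps and the strong Markov property give $U(B)\le Cn/\sigma$. Theorem C.1 and Proposition 3.1(iii) yield $\Lambda_{-\sigma}\le Cn/\sigma$. Thus $\Lambda_\sigma/\Lambda_{-\sigma}\ge c\sigma^2n$. ∎

### B.8 Theorem 4.3

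(i) The upper bound is (4) with $\gamma=1/2$.

The networks of Theorem 5.1(ii) satisfy $H(\mathbf A)\le C_1n$ for an absolute constant $C_1$. If $\varepsilon^2H\ge8C_1$, take $n=\lfloor H/C_1\rfloor$ and $\sigma=\varepsilon/2\ge n^{-1/2}$. The exponents $\pm\sigma$ give $\varepsilon$-close networks with ratio at least $c\varepsilon^2H$. Otherwise $\mathcal R\ge1$ suffices. Proposition 3.1(iii) transfers both bounds to $t_{\rm mix}$.

(ii) In (4), let $H\to\infty$ and then $\gamma\downarrow0$. This gives
$$\limsup_{H\to\infty}\frac{\mathcal R(\varepsilon,H)}H\le e^\varepsilon\sinh^2(\varepsilon/2)=\frac{(e^\varepsilon-1)^2}4 .$$

For the reverse inequality, use Section 6.1 with $b$ and $\varepsilon$ fixed and $n\to\infty$. Apart from the loop at $o$, the total weight is $O(n^2b^n)$. The smallest degree is of constant order. Hence $\pi'_o\to1$ and $H(\mathbf A)=n\log b+O(\log n)$.

Under $\mathbf A$, each step away from the wall is preceded by $n^2$ loop steps in expectation. Under $\mathbf A'$ this mean is at least $e^\varepsilon n^2$, because the non-loop degrees on the wall decrease. Lemma 3 and Proposition 3.1(ii) give
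$$\Lambda\le\frac nv+n^2\,\frac{1+\xi v}{2\xi v},\qquad\Lambda'\ge\pi'_o\,e^\varepsilon n^2\,\frac{(n-1)\xi(1-\xi v)}{1-\xi^2}.$$
Since $\mathcal R$ is nondecreasing in $H$,
$$\liminf_{H\to\infty}\frac{\mathcal R(\varepsilon,H)}H\ge e^\varepsilon\cdot\frac{\xi^2}{1-\xi^2}\cdot\frac{2v}{\log b}\cdot\frac{1-\xi v}{1+\xi v}.$$
Here $\xi^2/(1-\xi^2)=\sinh^2(\varepsilon/2)$, and the last two factors tend to one as $b\downarrow1$. Section 6.3 transfers the bound to hypergraphs. ∎

### B.9 Theorem 5.2

**The Inequality.** Write $A'_{xy}=A_{xy}e^{h_{xy}}$, with $h$ symmetric and $|h|\le\varepsilon$. Interpolate by $A_{xy}e^{sh_{xy}}$ for $0\le s\le1$. All quantities below are evaluated at $s$, and a dot denotes $d/ds$.

Put $\bar h_x=\sum_yP_{xy}h_{xy}$. Since $\mathbf R=(\mathbf I+\theta(\mathbf I-\mathbf P))^{-1}$, we have
$$\dot d_x=\bar h_xd_x,\qquad\dot P_{xy}=P_{xy}(h_{xy}-\bar h_x),\qquad\dot{\mathbf R}=\theta\mathbf R\dot{\mathbf P}\mathbf R .$$
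In the notation of Lemma 2, symmetry of $h$ and (3) give
$$\begin{aligned}\dot m&=\langle\bar h\mathbf 1_S,f\rangle+\theta\langle g,\dot{\mathbf P}f\rangle\\&=\langle\bar h\mathbf 1_S,f\rangle-\theta\sum_{\{x,y\}}A_{xy}h_{xy}\nabla f\,\nabla g+\langle g,\bar h(\mathbf 1_B-f)\rangle .\end{aligned}$$
Lemma 2 yields $|\dot m|\le\varepsilon m(2+\sqrt{a_1a_2})$.

Let $\Delta_1=\Delta(S,B)$ and $\Delta_2=\Delta(B,S)$, so that $\Delta_k^2=a_k+3$. The logarithmic derivative of any volume is at most $\varepsilon$ in absolute value. Hence
$$|\dot a_k|\le\varepsilon(3+\sqrt{a_1a_2})\le\varepsilon\Delta_1\Delta_2 .$$
It follows that $\dot\Delta_1\le\varepsilon\Delta_2/2$ and $\dot\Delta_2\le\varepsilon\Delta_1/2$. The function
$$\Delta_1\cosh\frac{\varepsilon(1-s)}2+\Delta_2\sinh\frac{\varepsilon(1-s)}2$$
is therefore nonincreasing. Comparing $s=1$ with $s=0$ proves the inequality.

**Optimality.** Fix $\gamma>0$ and take the box $[-n^3,n^3]^2\cap\mathbb Z^2$. Give a nearest-neighbor edge $\{x,y\}$ in direction $k$ the weight $w_ke^{\gamma(x_1+x_2+y_1+y_2)}$. Use $w=(1,1)$ for $\mathbf A$ and $w=(e^\varepsilon,e^{-\varepsilon})$ for $\mathbf A'$. In the interior, the step $\pm\mathbf e_k$ has probability
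$$\frac{w_ke^{\pm\gamma}}{2(w_1+w_2)\cosh\gamma}.$$
Take $S=\{(0,0)\}$, $B=\{(n,n)\}$ and $\alpha=1-1/n$. In both networks, reversibility gives
$$\Delta(B,S)^2=\Delta(S,B)^2+4\gamma n.\tag{5}$$

Under $\mathbf A$, until the boundary is reached, $x_1+x_2$ and $x_1-x_2$ are independent $\pm1$ walks with mean steps $\tanh\gamma$ and $0$. Consider an even time within $2$ of $2n/\tanh\gamma$. By the local limit theorem, the walk is then in $B$ with probability at least $c_\gamma/n$. So $p(S,B)\ge c'_\gamma/n^2$, and
$$\Delta(S,B)^2=O(\log n),\qquad\Delta(B,S)^2\sim4\gamma n .$$

Under $\mathbf A'$, let $\zeta>0$ solve
$$\sum_kw_k\cosh(\zeta/w_k)=(w_1+w_2)\cosh\gamma .$$
Then $\exp\big(\sum_k(\zeta/w_k-\gamma)x_k\big)$ is harmonic in the interior. Optional stopping bounds the probability of reaching $B$ before the boundary. Reaching the boundary takes at least $n^3$ steps. Therefore
$$p'(S,B)\le e^{-2n(\zeta\cosh\varepsilon-\gamma)}+\alpha^{n^3},$$
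and since $\alpha^{n^3}\le e^{-n^2}$,
$$\liminf_{n\to\infty}\frac{\Delta'(S,B)^2}{4\gamma n}\ge\frac{\zeta\cosh\varepsilon-\gamma}{2\gamma}.$$
Because $w_1+w_2=w_1^{-1}+w_2^{-1}$, Taylor expansion gives $\zeta/\gamma\to1$ as $\gamma\downarrow0$. The right side then tends to $\sinh^2(\varepsilon/2)$, so the second coefficient is optimal.

By (5), the corresponding lower bound for $\Delta'(B,S)^2/(4\gamma n)$ tends to $\cosh^2(\varepsilon/2)$. The pair $(B,S)$ thus shows that the first coefficient is optimal. Section 6.3 transfers both conclusions to hypergraphs. ∎

## C Mixing Times and Hitting Times

**Theorem C.1 (Peres and Sousi [10, Theorem 1.1]).** *For each $a\in(0,1/2)$ there are constants $c_a,C_a>0$ such that every finite irreducible reversible chain satisfies*
$$c_a\max_{\pi(B)\ge a}U(B)\le t_{\rm mix}\le C_a\max_{\pi(B)\ge a}U(B),$$
*where $t_{\rm mix}$ is the mixing time of its lazy version.*

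This theorem is used only to compare $\Lambda$ with $t_{\rm mix}$ and to analyze the bounded-degree example. The exact constants in Theorems 4.3(ii) and 5.2 do not rely on it.
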